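# One Measurement per Patient Identifies the Joint Law of Potential Outcomes in Generic Observable Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized causal forecasts depend on how one patient's outcomes are linked across times and treatment paths. A study that measures each patient once seems unable to reveal this link, even if it is randomized. We prove that for generic nonlinear latent ODEs it does.

We consider smooth models with a finite-dimensional hidden state, finitely many real-valued hidden traits, and a compactly supported initial distribution. The dimensions, vector fields, measurement function and initial distribution are all unknown. Among models satisfying explicit rank conditions, the single-time outcome distributions under all piecewise constant treatment paths determine the joint law of all potential outcomes within the study horizon. No monotonicity, rank invariance or analyticity is assumed.

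The result extends to observational data in which treatment switches at unknown, nondegenerate rates that depend on the hidden state. Each patient is measured once, at an independent time, with independent noise whose law is known or centered Gaussian.

The rank conditions hold for almost all weights of an Observable Neural ODE with a sufficiently wide tanh layer, provided no possible initial state is an equilibrium of every treatment. Without these conditions, no fixed number of measurements per patient suffices in all dimensions.

## 1 Introduction

Choosing a treatment for a patient requires predicting how that patient would respond to several treatment paths. Latent ODE models make such predictions by inferring a hidden state from the patient's history and integrating it forward (Rubanova et al., 2019; De Brouwer et al., 2022). Wendland, Freitag and Kschischo (2026) proposed observability as the principle that makes these forecasts causal, and built it into their Observable Neural ODEs (ObsNODEs).

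Their adjustment formula uses the latent dynamics, the measurement model and the filtering distribution. It leaves open how much must be recorded about each patient to determine these ingredients. When records are too sparse to reconstruct any patient's state, two obstacles arise. Treatment that depends on the state is confounded. Moreover, even randomization does not directly show which outcomes under different treatments belong to the same patient.

We show that both obstacles can be overcome with a single measurement per patient. Derivatives of population averages with respect to treatment durations are averages of Lie brackets of the vector fields. In a fixed dimension, certain combinations of brackets act as multiplication by a function of the hidden state. Iterating these combinations reveals weighted moments of such functions, and generically these functions are coordinates on the hidden state space.

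**Contributions.**
(i) Among smooth latent ODEs with bounded initial states that satisfy the rank conditions, single-time interventional distributions determine the joint law of all potential outcomes (Theorem 4.1).
(ii) These conditions are generic for ObsNODEs, away from states at which every treatment leaves the patient at rest (Theorem 4.3).
(iii) The same identification holds from one noisy measurement per patient under confounding by the hidden state, for nondegenerate state-dependent switching rates (Theorem 4.6).

## 2 Problem statement

Treatments take values in a finite set $\mathcal A\supseteq\{0,1\}$, and $T>0$ is the study horizon. A *schedule*
$$w=((a_1,\tau_1),\dots,(a_k,\tau_k)),\qquad \tau_i\ge0,\quad \textstyle\sum_i\tau_i<T,$$
applies $a_1$ for time $\tau_1$, then $a_2$ for time $\tau_2$, and so on. Let $Y(w)\in\mathbb R^{d_y}$ be a patient's noise-free potential outcome at the end of $w$. The outcome may be scalar.

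A trial that randomizes over all schedules and measures each patient once provides the law of each $Y(w)$ separately. Our target is the joint law of $(Y(w))_w$. It determines the distribution of individual effects $Y(w)-Y(\tilde w)$ and the probability that a patient benefits from treatment. It also determines the law of future potential outcomes given earlier ones.

## 3 Preliminaries

### 3.1 Nonlinear state-space model

The latent variable $z=(x,\theta)\in\mathbb R^d\times\mathbb R^p$ consists of a state $x$ and constant patient traits $\theta$, with $d\ge1$ and $p\ge0$. A *model* $\mathcal M$ is
$$\dot x=f_a(x,\theta),\qquad \dot\theta=0,\qquad y=h(x,\theta),\qquad Z_0\sim\mu. \tag{1}$$
The functions $f_a$ and $h$ are $C^\infty$, each $f_a$ is globally Lipschitz, and $\mu$ has compact support $K$. Primes denote a second model, whose dimensions $d',p'$ may differ.

Write $\Phi_w$ for the flow of a schedule. The *reachable set* $\mathcal K$ is the closure of $\bigcup_w\Phi_wK$. It is compact.

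All our vector fields point in the $x$-directions and act on functions by differentiation. We write $\operatorname{ad}X=[X,\cdot\,]$, and $\mathfrak g$ for the Lie algebra generated by the $f_a$. A *Lie expression* is a formal linear combination of iterated brackets of treatment symbols. It defines a field $X$ in $\mathcal M$ and a field $X'$ in $\mathcal M'$. The $k$-jet of a field at a point is its Taylor polynomial of order $k$.

**Definition 3.1.** A model is **regular** if:

- (R1) $D_xh\ne0$ at every point of $\mathcal K$;
- (R2) at any one or two points of $\mathcal K$, any prescribed 3-jets in $z$ are attained by a field in $\mathfrak g$.

### 3.2 Potential outcomes

The potential outcomes of (1) are $Y(w)=h(\Phi_wZ_0)$. Consistency and absence of interference are part of this definition. A quantity is *identified* in a class of models if any two models of the class that generate the same data law agree on it.

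### 3.3 A polynomial identity for vector fields

For a polynomial $P$ in $n$ noncommuting variables and fields $\mathbf X=(X_1,\dots,X_n)$, write $P[\mathbf X]=P(\operatorname{ad}X_1,\dots,\operatorname{ad}X_n)$. The following result is essentially due to Razmyslov (1994). Appendix A.1 proves it in the form we need.

**Theorem 3.2.** For each $d$ there is a multilinear polynomial $P$ such that all smooth fields on $\mathbb R^d$ satisfy
$$P[\mathbf X]\,X_0=\omega(\mathbf X)\,X_0. \tag{2}$$
The value of the scalar function $\omega(\mathbf X)$ at a point is a fixed multilinear form in the 2-jets of $X_1,\dots,X_n$ there. It is nonzero at the origin for some monomial fields, at least one of which is quadratic. In dimensions below $d$, the operator $P[\mathbf X]$ is always zero.

For $d=1$ one can take the classical identity (Kirillov et al., 1991)
$$\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\,[X_{\pi1},[X_{\pi2},[X_{\pi3},X_0]]]=-2\operatorname{Wronskian}(X_1,X_2,X_3)\,X_0 .$$

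We apply (2) separately for each value of $\theta$. Bracketing (2) with another field $X$ gives
$$X\,\omega(\mathbf X)=\sum_i\omega(X_1,\dots,[X,X_i],\dots,X_n). \tag{3}$$

## 4 Identification from one measurement per patient

### 4.1 Causal identifiability for the state-space model

**Theorem 4.1.** Suppose that $Y(w)$ and $Y'(w)$ have the same law for every schedule $w$. If $\mathcal M$ is regular, then $d'\ge d$. If both models are regular, then $d'=d$ and there is a homeomorphism $\rho:K\to K'$ with $\rho_*\mu=\mu'$ and
$$h(\Phi_wz)=h'(\Phi'_w\rho(z))\qquad\text{for all }z\in K\text{ and all }w. \tag{4}$$
In particular, $(Y(w))_w$ and $(Y'(w))_w$ have the same joint law.

The proof uses coordinates that are defined by the same formula in every model. Let $I$ range over the countably many $n$-tuples of iterated brackets of treatment symbols, and let $\mathbf X_I$ be the corresponding fields. The *signature* of $z$ is
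$$s(z)=(s_I(z))_I,\qquad s_I=\omega(\mathbf X_I).$$
Signatures carry the product topology. A *smooth function* of a signature always means a smooth function of finitely many of its coordinates.

**Lemma 4.2.** In a regular model, $s$ does not vanish on $\mathcal K$, and there is a smooth function $R$ with $R(s(z))=z$ on a neighborhood of $\mathcal K$.

*Proof.* Fix $z\in\mathcal K$. By (R2) and Theorem 3.2, there are $X_i\in\mathfrak g$ with $\omega(\mathbf X)(z)\ne0$. Given another point $\tilde z\in\mathcal K$, we can also make their jets vanish at $\tilde z$. By multilinearity, $s(z)\neq0$ and $s(z)\ne s(\tilde z)$.

Choose the jets at $z$ to be the monomials of Theorem 3.2, with $X_j$ quadratic, and fix all arguments except the $j$th. Then $X_j\mapsto\omega(\mathbf X)$ is a differential operator with nonzero second-order part at $z$. Its composition with any nonzero directional derivative in $(x,\theta)$ has nonzero third-order part at $z$. By (R2), this composition is nonzero on some field in $\mathfrak g$. Hence the differentials $ds_I(z)$ span the cotangent space.

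By compactness, finitely many $s_I$ form an immersion along $\mathcal K$, which separates nearby points. Finitely many more separate the remaining compact set of pairs. Together they embed a neighborhood of $\mathcal K$, and we take $R$ to be a smooth left inverse. ∎

*Proof of Theorem 4.1.* Assume that $\mathcal M$ is regular and $d'\le d$. Put $\mu_w=(\Phi_w)_*\mu$, with support $K_w=\Phi_wK$.

**Step 1: moments of the signature.** Append $(b_1,t_1),\dots,(b_k,t_k)$ to $w$. For smooth $\psi$, differentiate the expectation of $\psi(Y)$ once in each $t_i$, from the right at zero. The result is $\int f_{b_1}\cdots f_{b_k}(\psi\circ h)\,d\mu_w$. Therefore every Lie expression satisfies
$$\int X(\psi\circ h)\,d\mu_w=\int X'(\psi\circ h')\,d\mu'_w. \tag{5}$$

Fix an index $I$ and a Lie expression $X_0$, and put $U=s_IX_0$. For every polynomial $r$, the field $r(s)U$ is given by a Lie expression, because
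$$s_{I_1}\cdots s_{I_k}U=P[\mathbf X_{I_1}]\cdots P[\mathbf X_{I_k}]\,P[\mathbf X_I]X_0 .$$
If $d'=d$, the same expression gives $r(s')U'$ in $\mathcal M'$. Thus (5) yields
$$\int\nabla_yF(s,h)\cdot Uh\,d\mu_w=\int\nabla_yF(s',h')\cdot U'h'\,d\mu'_w \tag{6}$$
for $F(s,y)=r(s)\psi(y)$. Polynomial approximation in $C^1$ on compact sets extends (6) to every smooth $F$. If $d'<d$, these expressions vanish in $\mathcal M'$, and (6) holds with zero on the right.

**Step 2: the outcome as a function of the signature.** Let $H=h\circ R$, so that $h=H\circ s$ near $\mathcal K$. Define the compact set
$$\Gamma_w=\{(s(z),h(z)):z\in K_w\}.$$
Fix $z_0\in K_w$. By regularity and Lemma 4.2, we can choose $U$ and $c\in\mathbb R^{d_y}$ with $c\cdot Uh(z_0)>0$. For smooth $\chi$, use the test function
$$F(s,y)=\chi(s,y)\;c\cdot(y-H(s)). \tag{7}$$
The left side of (6) becomes $\int\chi(s,h)\,c\cdot Uh\,d\mu_w$. This is positive if $\chi\ge0$ is positive at $(s(z_0),h(z_0))$ and supported in a small enough neighborhood of that point. The case $d'<d$ is therefore impossible.

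Now let both models be regular. By symmetry, $d'=d$. If $(s(z_0),h(z_0))$ were outside $\Gamma'_w$, we could take $\chi$ to vanish near $\Gamma'_w$, and the right side of (6) would be zero. Hence $\Gamma_w\subseteq\Gamma'_w$, and by symmetry $\Gamma_w=\Gamma'_w$.

The smooth map $\rho=R'\circ s$ therefore takes each $K_w$ homeomorphically onto $K'_w$. On these sets, $s'\circ\rho=s$ and $h'\circ\rho=h$.

**Step 3: the dynamics.** Let $z(t)$ start in $K_w$ and follow treatment $a$ within the horizon, and put $z'(t)=\rho(z(t))$. By (3), $f_as_I$ is a sum of signature coordinates, and it is the same sum in both models. Since $s(z(t))=s'(z'(t))$, we get $(f_as)(z(t))=(f'_as')(z'(t))$. Consequently
$$\dot z'=DR'(s(z))\,(f_as)(z)=DR'(s'(z'))\,(f'_as')(z').$$
As $R'\circ s'$ is the identity near $\mathcal K'$, the right side is the field $f'_a$ at $z'$. So $\rho$ maps trajectories to trajectories, which proves (4).

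**Step 4: the initial distribution.** Differentiating (4) in the durations gives $Uh=(U'h')\circ\rho$ on $K$. Apply (6) to the empty schedule and $F=\chi(s)\,c\cdot y$. Every smooth function of $z$ has the form $\chi(s)$ on $K$, so
$$(c\cdot Uh)\,(\mu-\rho^{-1}_*\mu')=0$$
as a measure on $K$. Each point of $K$ has a neighborhood on which some $c\cdot Uh$ does not vanish. Hence $\rho_*\mu=\mu'$. ∎

### 4.2 Neural ODEs in observable normal form

An ObsNODE (Wendland et al., 2026) splits $x$ into $m$ blocks of size $d_y$. Allowing for traits, it has $h=x^{(1)}$ and
$$\dot x^{(i)}=x^{(i+1)}+\phi^{(i)}_a(x^{(1)},\dots,x^{(i)},\theta)\quad(i<m),\qquad \dot x^{(m)}=\phi_a^{(m)}(x,\theta). \tag{8}$$
The original architecture has $p=0$. Condition (R1) is automatic. Condition (R2) can be obtained from the last block alone.

**Theorem 4.3.** Fix a system (8) with smooth, globally Lipschitz right side. Add the network $B_a\tanh(Cz+\gamma)$ to each $\phi_a^{(m)}$, with at least $n_0(d,p)$ hidden units. For Lebesgue-almost all weights $((B_a)_a,C,\gamma)$, the following hold.

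1. The model is regular for every $T$ and every compactly supported $\mu$ whose support contains no common zero of all the $f_a$.
2. If $p=0$, the $f_a$ have no common zero.

The constant $n_0(d,p)$ depends only on $d$ and $p$. The proof is in Appendix A.2.

### 4.3 Prediction from confounded observational data

Theorem 4.1 applies whenever the single-time interventional laws are available, whether from randomization or from a valid adjustment. We now treat data in which they are not directly available. Each patient contributes the treatment path up to a time $t$ and one measurement $h(Z_t)+\varepsilon$.

**Assumption 4.4.** The measurement time, the noise $\varepsilon$ and the process $(Z,A)$ are mutually independent. The time has a positive density on $(0,T)$. The noise law is known, or it is centered Gaussian with unknown covariance.

**Assumption 4.5.** The initial treatment may depend arbitrarily on $Z_0$. Given the past, treatment switches from $a$ to $b\neq a$ at a smooth rate $\lambda_{ab}(Z_t)>0$. For each $\theta$, one of the following holds:

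- (i) the rates do not depend on $x$;
- (ii) for every $a$ and $x$, some product $\lambda_{ab}\lambda_{ba}$ has a nonzero $x$-derivative of positive order at $(x,\theta)$.

Case (i) covers randomization and confounding by hidden traits. Case (ii) covers time-varying confounding by the hidden state. For analytic rates, it asks only that for each $a$ some $\lambda_{ab}\lambda_{ba}$ is nonconstant in $x$. The analyst need not know which case applies.

**Theorem 4.6.** Let two regular models satisfy Assumptions 4.4 and 4.5 and generate the same data law. Then all conclusions of Theorem 4.1 hold. Moreover, the conditional law of the treatment path on $[0,T)$ given $Z_0=z$ equals that given $Z'_0=\rho(z)$, for $\mu$-almost every $z$.

The proof is in Appendix A.3.

**Remark 4.7.** The map $\rho$ matches initial distributions, treatment likelihoods and outcome trajectories. The two models therefore give the same forecast for a new patient with any number of measurements, taken with independent noise of the same law. Thus the conditional potential-outcome distribution targeted by Wendland et al. (2026) is identified from a cohort in which nobody was measured twice.

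## 5 Examples

### 5.1 A regular ObsNODE in every dimension

Take $d_y=1$, $p=0$, $\mathcal A=\{0,1,2\}$ and
$$f_0=\sum_{i<d}x_{i+1}\partial_i,\qquad f_1=f_0+\partial_d,\qquad f_2=f_0+e^{-|x|^2}\partial_d .$$
Bracketing $\partial_d$ repeatedly with $f_0$ gives all constant fields. Bracketing these with $e^{-|x|^2}\partial_d$ gives $u(x)e^{-|x|^2}\partial_d$ for every polynomial $u$. Further brackets with $f_0$ give $u(x)e^{-|x|^2}\partial_i$ for every $i$. Polynomial interpolation proves (R2). This use of a Gaussian follows Agrachev and Sarychev (2022).

### 5.2 Traits that do not affect the dynamics

Let $d=1$, and let all patients share the fields $f_a(x)$ and the initial state. Let $\theta$ be uniform on $[0,2\pi]$, and let $h=x+\cos(\theta+\alpha x)$ with $|\alpha|<1$. The law of each $Y(w)$ does not depend on $\alpha$. Yet all patients have the same individual effects when $\alpha=0$, and in general they do not when $\alpha\neq0$. Here (R1) holds, but (R2) fails at points that differ only in $\theta$.

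### 5.3 Linear models need many measurements

Fix $k$ and consider the ObsNODE $y^{(2k+1)}=a$ under randomized treatment. Its output is $\sum_{j=0}^{2k}\vartheta_jt^j$ plus a term that depends only on treatment, where $\vartheta$ is the rescaled initial state.

The joint law of measurements at $t_1,\dots,t_k$ involves the characteristic function of $\vartheta$ only at points of the form $\xi_j=\sum_{i\le k}c_it_i^j$. At these points the Hankel determinant $D(\xi)=\det(\xi_{i+j})_{0\le i,j\le k}$ vanishes.

Let $\vartheta$ be uniform on a ball, and let $u$ be a nonzero smooth bump inside the ball. Adding a small multiple of $D(\partial)u$ to the density changes the law of the trajectories. It changes no joint law of $k$ measurements along any schedule. So without regularity, no fixed number of measurements suffices in all dimensions. Zeng et al. (2016) studied algebraic obstructions of this kind.

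## 6 Related Work

Joint laws of potential outcomes are generally not determined by interventional laws (Bareinboim et al., 2022). Standard positive results use a scalar disturbance that enters monotonically (Matzkin, 2003), or a known linear random-coefficient form (Beran and Hall, 1992). Theorem 4.1 allows an unknown nonlinear response and any finite number of hidden variables, even for a scalar outcome.

Nonlinear realization theory recovers a system from its exact input–output map (Sussmann, 1977), which corresponds to observing one patient under all schedules. Ensemble observability instead recovers a population from aggregate outputs, with the form of the dynamics known (Zeng et al., 2016; Chen, 2019). Chen's work is the closest in method. It generates products of parameter functions through Lie brackets and applies polynomial approximation, an idea also central to ensemble control (Li and Khaneja, 2006). There the products come from a prescribed structure of the fields. We obtain them from Razmyslov's identity, which holds for all fields and so permits the comparison of two unknown systems.

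Trajectory inference from snapshots is not identified in general (Weinreb et al., 2018). Existing guarantees use gradient dynamics with an observed state (Lavenant et al., 2024), or observed individual context and further structural assumptions (Lagemann et al., 2026). We use variation in treatment timing, and the state remains hidden.

For hidden confounding in continuous time, Pennig et al. (2026) use instruments. Abbring and van den Berg (2003) use event timing with time-invariant heterogeneity and proportional hazards. Theorem 4.6 also draws on event timing, and additionally identifies the dependence between potential outcomes. Genericity of bracket conditions at several points has been proved for other classes of control systems (Agrachev and Sarychev, 2020; Cuchiero et al., 2020). Theorem 4.3 proves such a statement within the triangular form (8).

## 7 Conclusion and Limitations

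For regular latent ODEs, variation in treatment timing across patients can replace repeated measurement within a patient. Single-time distributions then determine the distribution of individual effects and individualized forecasts.

These are identification results. The proof uses derivatives of arbitrarily high order in the treatment durations, so estimation may be severely ill-conditioned, and we give no rates. Uniqueness holds among regular models. A nonregular explanation of the interventional laws is excluded only when its state dimension is smaller. Regularity requires that treatment can influence every time-varying coordinate and that every trait affects the dynamics. Process noise, unbounded initial distributions and switching rates outside Assumption 4.5 are not covered.

## A Technical Appendix

### A.1 Proof of Theorem 3.2

We follow Razmyslov's method of alternating variables. Put $N=d^2+2d$. Call a nonconstant multilinear polynomial *balanced* if its variables are partitioned into groups of size $N$ and it is alternating in each group.

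**Balanced polynomials act pointwise.** The value of $P[\mathbf X]X_0$ at the origin depends on finite Taylor polynomials, so it suffices to evaluate on monomial fields. Give $x^\alpha\partial_j$ the weight $|\alpha|-1$. Weights add under brackets, and a nonzero value at the origin requires total weight $-1$.

By alternation, the monomials in each group must be distinct. There are $d$ monomials of weight $-1$ and $d^2$ of weight $0$. Hence each group has weight at least $N-2d-d^2=0$. Equality requires all of these monomials together with $d$ quadratic ones.

A nonzero value thus requires that $X_0$ is constant and that every group has this form. By translation invariance,
$$P[\mathbf X]X_0=M(\mathbf X)X_0,$$
where the matrix $M(\mathbf X)$ is a fixed multilinear function of the 2-jets. In dimension $d'<d$, each group has weight at least $N-2d'-d'^2\ge3$, so $P[\mathbf X]=0$.

**Some balanced polynomial acts nontrivially.** Let $E=\sum_ix_i\partial_i$. The fields $\partial_i$, $x_j\partial_i$ and $x_jE$ span a copy of $\mathfrak{sl}_{d+1}(\mathbb R)$, which has dimension $N$. Multilinear identities are unaffected by complexification. It therefore suffices to find a balanced polynomial that is nonzero in the adjoint representation of $\mathfrak k=\mathfrak{su}(d+1)$.

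Let $e=(e_1,\dots,e_N)$ be an orthonormal basis of $\mathfrak k$ for $\langle U,V\rangle=-\operatorname{tr}(\operatorname{ad}U\operatorname{ad}V)$. The matrices $S_i=\operatorname{ad}e_i$ are skew-symmetric and linearly independent. Choose positions $(r_j,c_j)$, $j\le N$, with $\det((S_i)_{r_jc_j})_{i,j}\neq0$. With matrix units $E_{rc}$,
$$\sum_{\pi}\operatorname{sgn}(\pi)\,E_{1r_1}S_{\pi1}E_{c_1r_2}S_{\pi2}\cdots S_{\pi N}E_{c_N1}=\det((S_i)_{r_jc_j})\,E_{11}\neq0 .$$

The adjoint representation is absolutely irreducible, so by Burnside's theorem each matrix unit is a linear combination of products of the $S_i$. Expanding the matrix units gives a multilinear polynomial $Q(X_1,\dots,X_N;U_1,\dots,U_l)$ that is alternating in the $X_i$ and nonzero on $\mathfrak k$. Reversing its words and adjusting the sign gives a polynomial $Q^*$ whose values are the transposes of those of $Q$.

If a multilinear polynomial $G$ is alternating in $X_1,\dots,X_N$, then on $\mathfrak k$
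$$-\sum_iG(X_1,\dots,[U,[V,X_i]],\dots,X_N)=\langle U,V\rangle\,G(X_1,\dots,X_N),$$
because a linear map acts on the top exterior power, as a derivation, by its trace. The left side is again multilinear and alternating in the $X_i$. Repeating this operation produces a polynomial that is alternating in each of two groups $X,\tilde X$ and has the value
$$Q(X;U_{11},\dots,U_{l1})\;Q^*(\tilde X;V_{11},\dots,V_{l1})\prod_{j=1}^l\prod_{i=2}^N\langle U_{ji},V_{ji}\rangle$$
on $\mathfrak k$.

Alternate it in each group $(U_{ji})_{i\le N}$ and each group $(V_{ji})_{i\le N}$. The result $P_0$ is balanced. Substitute $e$ for every group. The inner products force the two permutations belonging to each $j$ to coincide, so their signs cancel. The value is
$$((N-1)!)^l\sum_{i_1,\dots,i_l}Q(e;e_{i_1},\dots,e_{i_l})\,Q(e;e_{i_1},\dots,e_{i_l})^\top ,$$
which has positive trace.

**The action can be made scalar.** The values of the matrix $M$ belonging to $P_0$ span a nonzero subspace. Linear changes of coordinates show that this subspace is invariant under conjugation. If it consists of scalar matrices, take $P=P_0$.

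Otherwise $d\ge2$ and the subspace contains all traceless matrices. Products of two of its elements then span all matrices. By Formanek (1972) and multilinearization, there is a nonconstant multilinear polynomial whose values on $d\times d$ matrices are scalar and not all zero. Replace each of its variables by a product of two copies of $P_0$ in fresh variables. The result $P$ is balanced and acts by a scalar that is not identically zero. The weight count shows that any nonzero evaluation on monomials includes a quadratic field. ∎

### A.2 Proof of Theorem 4.3

**The hidden units span jets.** Fix $r$. We claim that for enough hidden units and almost all $(C,\gamma)$, their linear combinations attain any prescribed $r$-jets at any two distinct points.

Let $\mathcal P$ be the manifold of tuples $(z,\tilde z,\ell,\tilde\ell)$, where $z\ne\tilde z$ and $(\ell,\tilde\ell)\neq0$ are linear functionals on the $r$-jets at these points. The claim fails exactly when some $\ell+\tilde\ell$ annihilates every unit.

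For a fixed tuple, annihilating one unit is a nontrivial analytic equation in that unit's weights. This holds because tanh networks with one hidden layer are dense in $C^r$ on compact sets (Hornik et al., 1990). The zero set of a nonzero analytic function on a connected analytic manifold is covered by countably many analytic hypersurfaces. Adding one unit at a time therefore raises the codimension of the solution set by at least one. With more than $\dim\mathcal P$ units, its projection to weight space is null.

**A rank bound.** Suppose $f_a(z)\ne0$, and let $\ell\neq0$ be a functional on the 3-jets of fields at $z$. Let $\mathcal D$ be the space of fields with components only in the last block. We show that for any integer $k_0\geq m$, the map
$$\mathcal D\ni X\mapsto\big(\ell((\operatorname{ad}f_a)^kX)\big)_{1\le k\le k_0}\quad\text{has rank at least }k_0-m-2. \tag{9}$$

By (8), the bracket of $f_a$ with $u\,\partial_{x^{(i)}_j}$ is $-u\,\partial_{x_j^{(i-1)}}$ plus a field in blocks $i,\dots,m$. Hence every field is a sum $\sum_{k<m}(\operatorname{ad}f_a)^kX_k$ with $X_k\in\mathcal D$. Choose local coordinates $(\xi,\zeta)$ centered at $z$ with $f_a=\partial_\xi$. By linearity there are $k<m$, a coordinate field $e$ of the last block and a monomial $\zeta^\alpha\xi^j$ with
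$$\ell\big((\operatorname{ad}f_a)^k(\zeta^\alpha\xi^je)\big)\neq0 .$$

In these coordinates, write $\ell$ as a constant-coefficient differential operator $\mathcal L$ evaluated at zero. Along $\zeta=0$,
$$\mathcal L(\zeta^\alpha v(\xi)e)=\sum_{i\le3}c_i(\xi)v^{(i)}(\xi),$$
and applying $\operatorname{ad}f_a$ corresponds to differentiating in $\xi$. So some $c_i$ vanishes to order less than $m$ at zero.

Put $\delta=\min_i(\operatorname{ord}c_i-i)$, so that $\delta<m$. For $v=\xi^j$, the displayed sum is $q(j)\xi^{j+\delta}$ plus terms of higher order, where $q$ is a nonzero polynomial of degree at most three. As $j+\delta$ runs through $m,\dots,k_0$, all but at most three choices have $q(j)\neq0$. These have distinct leading orders, which proves (9).

**Condition (R2).** Suppose (R2) fails at two distinct points, neither of which is a common zero. Then some nonzero pair of functionals $(\ell,\tilde\ell)$ on their 3-jets annihilates $\mathfrak g$. Label the points so that $\ell\neq0$. Choose $a$ with $f_a(z)\neq0$ and any $b\ne a$. Then
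$$(\ell+\tilde\ell)\big((\operatorname{ad}f_a)^kf_b\big)=0,\qquad 1\le k\le k_0. \tag{10}$$

Let $D_0$ be the dimension of the space of such tuples $(z,\tilde z,\ell,\tilde\ell)$. Take $k_0=D_0+d+3$ and $r=k_0+3$. Fix $(C,\gamma)$ with the spanning property, and fix all output weights except $B_b$.

The equations (10) are affine in $B_b$. Varying $B_b$ changes the $r$-jet of the last block of $f_b$ arbitrarily at $z$ while fixing it at $\tilde z$. By (9), the equations have rank greater than $D_0$. Their solutions in $(z,\tilde z,\ell,\tilde\ell,B_b)$ are thus covered by countably many smooth submanifolds of codimension greater than $D_0$, and project to a null set of $B_b$. The set of all exceptional weights is $\sigma$-compact, so Fubini's theorem shows that it is null.

For a common zero $z^*$, Gronwall's inequality gives $|\Phi_wz-z^*|\ge e^{-LT}|z-z^*|$, where $L$ is a Lipschitz constant. If $K$ contains no common zero, neither does $\mathcal K$. This proves part 1.

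For part 2, let $p=0$. The first $m-1$ blocks of the equation $f_0=0$ define a manifold of dimension $d_y$. On it, the last blocks of $f_0=f_1=0$ are $2d_y$ independent equations in $(B_0,B_1)$. The weights for which they have a solution form a null set. ∎

### A.3 Proof of Theorem 4.6

**What the data determine.** Fix an initial treatment $a_1$ of positive probability, and put $\sigma=\Pr(Z_0\in\cdot\,,A_0=a_1)$. Consider schedules that begin with $a_1$ and have distinct consecutive treatments. Zero durations are allowed, so every treatment path can be written this way.

Put $q_a=\sum_{b\neq a}\lambda_{ab}$. Given $Z_0=z$, the likelihood of $w$ is
$$L_w(z)=\prod_{i<k}\lambda_{a_ia_{i+1}}(z_i)\,\exp\Big(-\int q_{a(t)}(z(t))\,dt\Big),$$
where $z_i$ is the state at the $i$th switch. Let $\nu_w=(\Phi_w)_*(L_w\sigma)$, and in this proof let $K_w$ denote its support.

The noise can be removed. Its characteristic function is nonzero near the origin, and that of a compactly supported measure is entire. An unknown Gaussian covariance is determined by the quadratic growth of the log moment generating function of the measurement. Hence $h_*\nu_w=h'_*\nu'_w$ for almost all durations, and for all durations by continuity.

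Let $a$ be the last treatment of $w$. Put $G_b=f_b-q_b$ and $\kappa_b=\lambda_{ab}\lambda_{ba}$, with functions acting by multiplication. Prolong $w$, append round trips $a\to b\to a$ and possibly one final switch, and differentiate at zero durations. This shows that the two models agree on
$$\int D\big(g\cdot\psi\circ h\big)\,d\nu_w. \tag{11}$$
Here $g$ is $1$ or one of the $\lambda_{ab}$, and $D$ is any product of the operators $G_a$, $\kappa_b$ and $\lambda_{ab}G_b\lambda_{ba}$.

The function $1/t$ can be approximated by polynomials, with any finite number of derivatives, on compact subsets of $(0,\infty)$. So factors $1/\kappa_b$ are also allowed in $D$. The models therefore agree on (11) for every $D$ in the Lie algebra $\tilde{\mathfrak g}$ generated by
$$G_a,\qquad \kappa_b,\qquad \lambda_{ab}G_b\lambda_{ab}^{-1}=f_b-q_b-f_b\log\lambda_{ab}\qquad(b\ne a).$$
Its elements have the form $X+v$, with $X\in\mathfrak g$ and $v$ a function. Every Lie expression in the $f_b$ lifts to $\tilde{\mathfrak g}$.

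**The polynomial identity for first-order operators.** We claim that
$$P[X_1+v_1,\dots,X_n+v_n](X_0+v_0)=\omega(\mathbf X)X_0+\Lambda X_0, \tag{12}$$
where $\Lambda$ is a differential operator of order at most one from fields to functions. It does not depend on $v_0$, and its first-order coefficients vanish wherever $D_xv_1=\dots=D_xv_n=0$.

To see this, repeat the weight count of Appendix A.1, giving the function $x^\alpha$ the weight $|\alpha|$. Constants commute with everything and can be omitted. All other function monomials have weight at least one, so each group still has weight at least zero.

A nonzero function value at the origin requires total weight zero. The last argument must therefore be a field of degree at most one. If its degree is one, every group has weight zero and contains only monomials of weight at most one. Some argument must be a function, and that function is then linear. This proves the claim. The same count shows that the left side of (12) vanishes in dimensions below $d$.

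**Moments of the signature.** Apply (12) to a lift of $r(s)X_0$, with $r$ a polynomial. The result is the operator $r(s)(U+v)+V(r\circ s)$, where $U=\omega(\mathbf X)X_0$ and $v=\Lambda X_0$. The field $V$ does not depend on $r$, and it vanishes wherever all $D_xv_i$ vanish.

If $d'=d$, then by (11) and polynomial approximation the two models agree on
$$\int\Big[g\,\nabla_yF(s,h)\cdot Uh+g\,\nabla_sF(s,h)\cdot Vs+(Ug+vg)\,F(s,h)\Big]\,d\nu_w \tag{13}$$
for every smooth $F$. If $d'<d$, this integral is zero in $\mathcal M$. For the test function (7), it equals
$$\int g\,\chi(s,h)\,\beta\,d\nu_w,\qquad \beta=c\cdot(U-V)h .$$

At any $z_0\in K_w$ we can arrange $\beta(z_0)\neq0$. Choose $\mathbf X$, $X_0$ and $c$ with $c\cdot Uh(z_0)\neq0$. It suffices to find lifts with $D_xv_i(z_0)=0$. In case (i) of Assumption 4.5, every lift has this property.

In case (ii), we use $[X+v,u]=Xu$ for functions $u$. Repeated brackets with a suitable $\kappa_b$ give a function $u\in\tilde{\mathfrak g}$ with $D_xu(z_0)\neq0$. By (R2), the functions $Xu\in\tilde{\mathfrak g}$ attain every $x$-gradient at $z_0$. Subtracting such functions from the lifts gives $D_xv_i(z_0)=0$.

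Steps 2 and 3 of the proof of Theorem 4.1 now apply, with (13) in place of (6). They give $d'=d$ and $\Gamma_w=\Gamma'_w$, and show that $\rho=R'\circ s$ matches trajectories and outputs.

**The rates.** The function (7) vanishes on $\Gamma'_w$. Hence (13), evaluated in $\mathcal M'$, is $\int g'\chi(s',h')\beta'\,d\nu'_w$, where
$$\beta'=c\cdot\big(U'h'-DH(s')\,V's'\big).$$
Since $\chi$ is arbitrary,
$$\rho_*(g\beta\,\nu_w)=g'\beta'\,\nu'_w. \tag{14}$$
Comparing $g=1$ with $g=\lambda_{ab}$ gives $(\lambda_{ab}-\lambda'_{ab}\circ\rho)\beta\,\nu_w=0$. We can make $\beta$ nonzero at any given point, so by continuity $\lambda_{ab}=\lambda'_{ab}\circ\rho$ on $K_w$. It follows that $L_w=L'_w\circ\rho$ on the support of $\sigma$, for every $w$.

**The initial distribution.** For $z$ in the support of $\sigma$, the initial laws $\delta_z$ and $\delta_{\rho(z)}$ now generate the same measures $h_*\nu_w$. The derivation of (13) applies to them as well. With $w=(a_1,0)$ and $\chi=g=1$, it gives $\beta(z)=\beta'(\rho(z))$.

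Equation (14) for this $w$ then reads $\beta\,(\sigma-\rho^{-1}_*\sigma')=0$. As $\beta$ can be made nonzero at any given point, $\rho_*\sigma=\sigma'$. The map $\rho$ does not depend on $a_1$. Summing over initial treatments gives $\rho_*\mu=\mu'$. The equality of the measures $\sigma$ and of the likelihoods $L_w$ under $\rho$ gives the statement about treatment paths. ∎
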